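# Sharp Learnability Bounds for Models of Decision Making under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much choice data is needed to learn the Expected Utility, Choquet Expected Utility and Max-min Expected Utility models. Basu and Echenique bounded the VC dimensions of these models for a risk-neutral agent. We show that with $n$ states the Choquet model has VC dimension exactly $2^n-2$. For the Max-min model with at most $k$ priors, the dimension has order $k$ when there are three or four states, and order $nk\log k$ when there are five or more. We then drop risk neutrality and allow an unknown piecewise linear utility. Each kink adds order $\log n$ to the dimension of the first two models, and order $\log(nk)$ to that of the Max-min model with $n\ge3$. All bounds are tight up to absolute constants.

## 1 Introduction

We ask how many pairwise choices an analyst must observe before she can predict an agent's behavior under uncertainty. When she does not know the distribution of choice problems, the answer is proportional to the VC dimension of the model she assumes. We compute this dimension, exactly or up to absolute constants, for three standard models. Table 1 collects the results.

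The question is due to Basu and Echenique [2018, 2020], who use VC dimension to measure how prone a theory is to overfitting. Their main theorem concerns a risk-neutral agent facing $n$ states. It says that the dimension is linear in $n$ for expected utility, exponential for Choquet expected utility, and infinite for max-min expected utility once $n\geq 3$. It leaves three matters open. The Choquet bounds differ by a factor of order $\sqrt n$. The negative result for max-min does not say what is gained by restricting the set of priors. And the utility function is taken to be known.

| Model | Basu and Echenique [2018] | Risk neutral | Utility with $r$ kinks |
|---|---|---|---|
| Expected utility | $n-1$ to $n+1$ | $n-1$ | $\Theta(n+r\log n)$ |
| Choquet | $\binom n{\lfloor n/2\rfloor}$ to $2^n+1$ | $2^n-2$ | $\Theta(2^n+r\log n)$ |
| Max-min, $n=2$ | at most $20$ | $2$ | $\Theta(1+r)$ |
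| Max-min, $k$ priors, $n=3,4$ | unbounded in $k$ | $\Theta(k)$ | $\Theta(k+r\log k)$ |
| Max-min, $k$ priors, $n\ge5$ | unbounded in $k$ | $\Theta(nk\log k)$ | $\Theta(nk\log k+r\log(nk))$ |

*Table 1: VC dimensions. The last two columns are proved here.*

For a risk-neutral Choquet agent, the VC dimension equals the number of free parameters of the capacity. Assuming ambiguity aversion, in the form of a convex capacity, does not lower it.

For the max-min model, counting parameters gives the right order up to four states and the wrong order from five states on. The four-state upper bound is the hardest step in the paper. The usual argument records which prior is worst for each act, and this costs a factor $\log k$. We avoid that cost by showing that the acts can be grouped according to their worst prior in few ways.

Counting parameters also understates the cost of an unknown attitude to risk. A kink in the utility function has two parameters, yet it can fit $\lfloor\log_2 n\rfloor$ arbitrary choices. In the max-min model it can also fit order $\log k$ arbitrary choices, even with three states.

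Several earlier results bear on ours. Hüllermeier and Fallah Tehrani [2012] obtain a lower bound of order $2^n/\sqrt n$ for classifiers that threshold a Choquet integral. Our exact value adapts the dimension argument of Cover [1965] and Wenocur and Dudley [1981]. The exact values for expected utility and for two-state max-min are elementary, and we claim no priority for them; to our recollection the value $2$ appears in Basu and Echenique [2020].

If a risk-neutral agent only compares acts with constants, $k$ priors amount to an intersection of $k$ half-spaces in $\mathbb R^{n-1}$. Such intersections have VC dimension $O(k)$ in dimensions two and three [Blumer et al., 1989, Dobkin and Gunopulos, 1995]. They have dimension $\Theta(dk\log k)$ in $\mathbb R^d$ for $d\ge4$ [Csikós et al., 2019], and our risk-neutral lower bound for $n\ge5$ is a short reduction to that theorem. The low-dimensional upper bounds do not cover choices between two uncertain acts.

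To handle such choices we guess a separator of an unknown planar diagram, an idea that Marx and Pilipczuk [2015] use in algorithms for facility location. Counting sign patterns in stages, and using one parameter to store many labels, are familiar from work on neural networks [Bartlett et al., 1998]. Our planar argument also shows that nearest-neighbor classifiers with $k$ prototypes in the plane have VC dimension $\Theta(k)$. Gunn and Kuncheva [2019] proved $O(k\log k)$, and Anthony [2026], who settles dimensions four and higher, leaves the planar order undetermined.

## 2 Model

### 2.1 Preliminaries

There is a finite set $\Omega$ of $n\ge2$ states. An *act* is a vector $x\in X=\mathbb R^\Omega$, and $\mathbf 1$ is the act that pays one in every state. A *problem* is a pair $z=(x,y)\in X\times X$. A *preference* is a Borel relation $\succsim$ on $X$. It gives $z$ the *label* $1$ if $x\succsim y$, and $0$ otherwise. A *model* is a set of preferences.

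Logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2 Learning

A model $\mathcal P$ *shatters* the problems $z_1,\dots,z_m$ if its members produce all $2^m$ labelings of them. The supremum of such $m$ is $VC(\mathcal P)$.

The analyst observes labeled problems drawn independently from an unknown distribution $\mu$. A *learning rule* maps the data to a preference, not necessarily in the model. Its error is the $\mu$-probability that it mislabels a new problem. The *sample complexity* $s(\epsilon,\delta)$ is the least sample size at which some rule has error at most $\epsilon$ with probability at least $1-\delta$, for every $\mu$ and every preference in the model.

**Theorem 1** (Blumer et al., 1989; Ehrenfeucht et al., 1989; Hanneke, 2016). *Let $\mathcal P$ have at least three members and satisfy the requirement in Section 4.1. For $\epsilon,\delta\in(0,1/100)$,*
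$$s(\epsilon,\delta)=\Theta\left(\frac{VC(\mathcal P)+\log(1/\delta)}{\epsilon}\right).$$

Basu and Echenique require $\mu$ to have full support. This does not change the order, because any $\mu$ can be mixed with an arbitrarily small full-support component.

### 2.3 Decisions under uncertainty

An agent has a utility $u:\mathbb R\to\mathbb R$ and a functional $V:X\to\mathbb R$, and ranks acts by $V(u\circ x)$. Let $\mathcal U_r$ be the set of continuous, strictly increasing, piecewise linear functions with at most $r$ kinks. The positions of the kinks and the slopes are unknown. Letting $u$ range over $\mathcal U_r$, we obtain three models.

1. *Expected Utility*, $\mathcal P_{EU}^r$. Here $V(x)=p\cdot x$ for a probability vector $p$.

2. *Choquet Expected Utility*, $\mathcal P_{CEU}^r$. A *capacity* is a monotone function $v:2^\Omega\to[0,1]$ with $v(\emptyset)=0$ and $v(\Omega)=1$. With the states ordered so that $x(\omega_1)\ge\dots\ge x(\omega_n)$,
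$$V(x)=\sum_{i=1}^n x(\omega_i)\big[v(\{\omega_1,\dots,\omega_i\})-v(\{\omega_1,\dots,\omega_{i-1}\})\big].\tag{1}$$
The capacity is *convex* if $v(A\cup B)+v(A\cap B)\ge v(A)+v(B)$ for all $A,B$.

3. *Max-min Expected Utility with $k$ priors*, $\mathcal P_{MEU}^{k,r}$. Here $V(x)=\min_{j\le k}p_j\cdot x$ for probability vectors $p_1,\dots,p_k$, not necessarily distinct.

All three functionals satisfy
$$V(\alpha x+\beta\mathbf 1)=\alpha V(x)+\beta\qquad(\alpha\geq0,\ \beta\in\mathbb R).\tag{2}$$
Hence $r=0$ is the risk-neutral case.

We also consider two axiomatic models from Basu and Echenique [2018]. The model $\mathcal P_I$ consists of the complete and transitive preferences, other than total indifference, that satisfy *Independence*: $x\succsim y$ if and only if $\lambda x+(1-\lambda)w\succsim\lambda y+(1-\lambda)w$, for all acts $w$ and $\lambda\in(0,1)$. The lexicographic model $\mathcal P_{LEU}$ adds *Monotonicity*: $x\ge y$ implies $x\succsim y$.

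## 3 Main result

**Theorem 2.** *Let $n\ge2$, $k\ge2$ and $r\ge0$.*

1. *$VC(\mathcal P_I)=n$ and $VC(\mathcal P_{LEU})=VC(\mathcal P^0_{EU})=n-1$. In general, $VC(\mathcal P^r_{EU})=\Theta(n+r\log n)$.*

2. *$VC(\mathcal P^0_{CEU})=2^n-2$, and the value is the same if only convex capacities are allowed. In general, $VC(\mathcal P^r_{CEU})=\Theta(2^n+r\log n)$.*

3. *If $n=2$, then $VC(\mathcal P_{MEU}^{k,0})=2$ and $VC(\mathcal P_{MEU}^{k,r})=\Theta(1+r)$.*

4. *If $n\in\{3,4\}$, then $VC(\mathcal P_{MEU}^{k,r})=\Theta(k+r\log k)$.*

5. *If $n\ge5$, then $VC(\mathcal P_{MEU}^{k,r})=\Theta(nk\log k+r\log(nk))$.*

*Every statement remains true if utilities are required to be concave.*

Taking $r=0$ recovers each part of Theorem 2 in Basu and Echenique [2018]. With two states, every compact convex set of priors has at most two extreme points, so part 3 covers the whole max-min model. With more states, letting $k$ grow gives their infinite dimension. Letting $r$ grow shows that none of the three models is learnable with an unrestricted concave utility.

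Theorem 1 converts the dimensions into sample sizes.

**Corollary 3.** *For $\epsilon,\delta\in(0,1/100)$, each model in Theorem 2 has sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$, where $d$ is the expression given there for its VC dimension.*

The proof of part 4 has a consequence outside decision theory. A *nearest-neighbor classifier* consists of $k$ labeled prototypes. It gives each point the label of the closest prototype, with ties going to the lowest index.

**Corollary 4.** *Nearest-neighbor classifiers with $k$ prototypes in the Euclidean plane have VC dimension $\Theta(k)$.*

## 4 Proofs

### 4.1 Measurability requirement

Theorem 1 needs a regularity condition, and it suffices that the model be image admissible Souslin [Basu and Echenique, 2018, Section 4.1]. That paper checks the condition for $\mathcal P_I$ and $\mathcal P_{LEU}$. For the other models, normalize $u(t)=t+\sum_{j\le r}c_j\max\{t-b_j,0\}$. The parameters of $u$ and $V$ range over a Borel subset of a Euclidean space, and $V(u\circ x)$ is jointly continuous in these parameters and $x$. The set of pairs of a problem and a parameter that yield label $1$ is therefore Borel, as required.

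### 4.2 Technical Lemmas

We use three published results.

**(A)** [Warren, 1968; Goldberg and Jerrum, 1995]. If $M\ge D$, then $M$ real polynomials of degree at most $d$ in $D$ variables have at most $(8edM/D)^D$ sign vectors in $\{-,0,+\}^M$.

**(B)** [Lipton and Tarjan, 1979]. Let a planar graph have $M$ vertices, with nonnegative weights summing to one. Its vertices can be partitioned into $A,S,B$ so that no edge joins $A$ to $B$, each of $A$ and $B$ has weight at most $2/3$, and $|S|\le\sqrt{8M}$.

**(C)** [Csikós et al., 2019]. For an absolute $c>0$ and all $d\ge4$ and $k\ge2$, intersections of at most $k$ half-spaces in $\mathbb R^d$ have VC dimension at least $c\,dk\log k$.

Padding the list in (A) gives the bound $(8ed(1+M/D))^D$ for every $M$. Since $\log(1+t)\le\sqrt t$, any $qm$ polynomials of degree at most three in $D$ variables, with $q\geq1$, satisfy
$$\log(\text{number of sign vectors})\le D\log(24eq)+\sqrt{Dm}.\tag{3}$$
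We also use, without comment, that $m=O(a+\sqrt{am}+a^{3/4}m^{1/4})$ implies $m=O(a)$.

**Lemma 5.** *Let $\mathcal V$ be a convex set of functions $X\to\mathbb R$, of finite affine dimension $d$, with $V(c\mathbf 1)=c$ for all $V\in\mathcal V$ and $c\in\mathbb R$. The preferences represented by members of $\mathcal V$ have VC dimension $d$.*

*Proof.* Let $L$ be the $d$-dimensional span of $\mathcal V-\mathcal V$. Given $d+1$ problems $(x_i,y_i)$, there is $\lambda\ne0$ such that $\sum_i\lambda_i(W(x_i)-W(y_i))=0$ for all $W\in L$. Thus $\sum_i\lambda_i(V(x_i)-V(y_i))$ has a constant value $b$ on $\mathcal V$. Replacing $\lambda$ by $-\lambda$ if needed, we have either $b<0$, or $b=0$ and some $\lambda_i<0$. Give problem $i$ the label $1$ exactly when $\lambda_i\ge0$. A function that produces this labeling has $b\ge0$, strictly if some $\lambda_i<0$. This is a contradiction.

Conversely, take $\bar V$ in the relative interior of $\mathcal V$. Evaluations at acts span the dual of $L$, so there are acts $x_1,\dots,x_d$ for which $W\mapsto(W(x_i))_i$ maps $L$ onto $\mathbb R^d$. Consider the problems $(x_i,\bar V(x_i)\mathbf 1)$. Given a labeling $a$, choose $W\in L$ with $W(x_i)=2a_i-1$. For small $\eta>0$, the function $\bar V+\eta W$ lies in $\mathcal V$ and produces $a$. ∎

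The next two lemmas deal with the utility. Fix $m$ problems and write $\rho=r+1$. A *splitting* divides the ordered set of payoffs that occur in the problems into $\rho$ consecutive groups, possibly empty.

**Lemma 6.** *The logarithm of the number of splittings is at most $\rho\log(2en)+\sqrt{\rho m}$. Every $u\in\mathcal U_r$ is affine on each group of some splitting. Given that splitting, the utility of each payoff is a fixed linear form in a vector $\theta\in\mathbb R^{2\rho}$.*

*Proof.* There are at most $2nm$ payoffs, so the number of splittings is at most
$$\binom{2nm+\rho}{\rho}\le\big(2en(1+m/\rho)\big)^\rho.$$
Split the payoffs at the kinks of $u$, and let $\theta$ list the slopes and intercepts of the pieces. ∎

**Lemma 7.** *Fix $V$ satisfying (2). Suppose that $\ell$ problems are shattered as $u$ ranges over the concave members of $\mathcal U_1$. Then $r\ell$ problems are shattered as $u$ ranges over the concave members of $\mathcal U_r$.*

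*Proof.* Assume $r\geq1$. After an affine change of the payoff scale, all payoffs lie in $[0,1]$. Let $u_a$ produce the labeling $a$. For $h=0,\dots,r-1$, make a copy of the problems with $h$ added to every payoff.

Given labelings $a^0,\dots,a^{r-1}$ of the copies, set $u(t)=\alpha_hu_{a^h}(t-h)+\beta_h$ on $[h,h+1]$. Choose $\alpha_h>0$ and $\beta_h$ successively so that values and one-sided slopes agree at the junctions. Extend $u$ beyond $[0,r]$ without adding kinks. Then $u$ is concave and belongs to $\mathcal U_r$. By (2), it produces $a^h$ on copy $h$. ∎

The last two lemmas concern the plane. A *complex* is a finite family of closed nondegenerate triangles, any two of which are disjoint or meet in a common vertex or a common edge. It *holds* a set of points if each point is interior to one of its triangles. Recall that a plane straight-line graph on $\nu$ vertices, not all collinear, can be completed by adding edges to a triangulation of its convex hull with at most $2\nu-5$ triangles.

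**Lemma 8.** *Let $g_1,\dots,g_k$ be affine functions on $\mathbb R^2$, and let $j(w)$ be the least index that minimizes $g_j(w)$. Every finite $W\subset\mathbb R^2$ is held by a complex of $4k$ triangles such that $j(\cdot)$ is constant on the points of $W$ in each triangle.*

*Proof.* Replace $g_j$ by $g_j+j\eta$ for small $\eta>0$. The functions are then distinct, and $j(w)$ is the unique minimizer at each $w\in W$. Take a triangle $T_0$ with $W$ in its interior. The regions of $T_0$ on which each function is minimal, omitting those with empty interior, divide $T_0$ into at most $k$ convex polygons. Each point of $W$ is interior to one of them.

The boundaries of the polygons form a plane graph whose vertices are their corners. At each vertex some polygon has an angle below $\pi$, and none has an angle above $\pi$. Hence every vertex except the three corners of $T_0$ has degree at least three. If there are $\nu$ vertices and $E$ edges, then $2E\ge3\nu-3$, while Euler's formula gives $E\le\nu+k-1$. So $\nu\le2k+1$.

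Complete the graph to a triangulation. It has at most $4k-3$ triangles, each inside one polygon. A small generic translation moves all edges off $W$ and keeps each point in its polygon. Add distant disjoint triangles to bring the total to $4k$. ∎

Let $I$ be a finite set and $\mathcal H$ a family of its subsets. A map $w:I\to\mathbb R^2$ *realizes* $\mathcal H$ if
$$\mathcal H=\{w^{-1}(H):H\text{ a closed half-plane}\}.$$
In that case $|\mathcal H|\le(|I|+1)^2$ [Cover, 1965]. Call a partition of $I$ *$t$-triangular* for $\mathcal H$ if, for some realization $w$ and some complex of $t$ triangles holding $w(I)$, its blocks are the nonempty preimages of the triangles. The realization may vary with the partition. This matters because our points will move with the unknown utility.

**Lemma 9.** *If $|I|=N$, then any $\mathcal H$ has at most $\exp(O(t^{3/4}N^{1/4}))$ $t$-triangular partitions.*

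*Proof.* Let $f(N,t)$ be the logarithm of the largest possible number of such partitions, so $f(0,t)=0$. We use $\log(N+1)\le4N^{1/4}$, and set $b=2400$.

The preimage of a triangle is an intersection of three members of $\mathcal H$. Therefore
$$f(N,t)\le6t\log(N+1)\le b\sqrt t\,N^{1/4}\qquad\text{for }t<10^4.\tag{4}$$

*Separating the triangles.* Let $t\ge10^4$ and $N\geq1$, and consider a partition given by a realization $w$ and a complex $\mathcal T$. Enclose $\mathcal T$ in the interior of a large triangle, and complete the resulting graph to a triangulation. This has at most $6t+1$ triangles, which include the members of $\mathcal T$.

Join two triangles when they share an edge. The resulting graph is planar. Apply (B) with weight $1/t$ on each member of $\mathcal T$ and weight zero elsewhere. We obtain $A,S,B$ with $|S|\le8\sqrt t$. The subcomplexes $\mathcal T\cap A$ and $\mathcal T\setminus A$ have sizes $t_1,t_2$ satisfying
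$$t_1+t_2=t,\qquad t_1,t_2\le 2t/3+8\sqrt t\le3t/4.$$
Let $I_1$ be the set of indices whose points lie in triangles of $A$, and let $I_2=I\setminus I_1$. Our partition is the union of a $t_1$-triangular partition of $I_1$ and a $t_2$-triangular partition of $I_2$, for the restrictions of $\mathcal H$ to these sets.

*Counting the possible sets $I_1$.* Call an edge a *border* if it belongs to exactly one triangle of $A$. A border is a side of the enclosing triangle or of a triangle in $S$. So there are at most $3|S|+3\le27\sqrt t$ borders.

Choose a direction, parallel to no edge, such that the rays from the points $w(i)$ in that direction meet no vertex. Then $i\in I_1$ if and only if the ray from $w(i)$ crosses an odd number of borders. The points whose ray meets a given edge form a half-strip, which is an intersection of three half-planes. Thus $I_1$ is a symmetric difference of at most $27\sqrt t$ sets, each an intersection of three members of $\mathcal H$. As $\emptyset\in\mathcal H$, this leaves at most $(N+1)^{162\sqrt t}$ possibilities for $I_1$, over all realizations and complexes.

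There are at most $t$ possibilities for $t_1$, and $\log t+162\sqrt t\log(N+1)\le b\sqrt t\,N^{1/4}$. Hence
$$f(N,t)\le b\sqrt t\,N^{1/4}+f(N_1,t_1)+f(N_2,t_2)\tag{5}$$
for some $N_1+N_2=N$ and $t_1+t_2=t$ with $t_1,t_2\le3t/4$.

*Solving the recursion.* Apply (5) repeatedly, stopping when (4) applies or no indices remain. This gives a binary tree of pairs $(N_v,t_v)$ with
$$f(N,t)\le b\sum_v\sqrt{t_v}\,N_v^{1/4}.$$
For $j\ge0$, let $L_j$ be the set of nodes with $(4/3)^j\le t_v<(4/3)^{j+1}$. No node of $L_j$ descends from another, so $\sum_{L_j}t_v\le t$ and $\sum_{L_j}N_v\le N$. By Hölder's inequality,
$$\sum_{v\in L_j}\sqrt{t_v}\,N_v^{1/4}\le(3/4)^{j/4}\sum_{v\in L_j}t_v^{3/4}N_v^{1/4}\le(3/4)^{j/4}\,t^{3/4}N^{1/4}.$$
Summing over $j$ completes the proof. ∎

### 4.3 Proof of Theorem 2

The upper bounds below allow every utility in $\mathcal U_r$, and the lower bounds use only concave ones. This gives the last sentence of the theorem. The models grow with $r$, so lower bounds for $r=0$ hold for all $r$.

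#### 4.3.1 Proof of part 1

*Exact values.* Lemma 5 gives $VC(\mathcal P^0_{EU})=n-1$.

For a preference in $\mathcal P_I$, we have $x\succsim y$ if and only if $x-y\succsim0$ [Basu and Echenique, 2018, Lemma 5]. By Independence, positive scaling preserves comparisons with $0$. If $f\succsim0$ and $g\succsim0$, then $f+g\succsim g\succsim0$, and $f+g\succ0$ if either comparison is strict.

Suppose that $m$ problems, with differences $f_i=x_i-y_i$, are shattered by a submodel of $\mathcal P_I$. Given $\lambda\in\mathbb R^m$, label problem $i$ with $1$ exactly when $\lambda_i\ge0$. A preference producing this labeling has $\sum_i\lambda_if_i\succsim0$, strictly if some $\lambda_i<0$. A linear dependence can be signed so that it has a negative coefficient, and would give $0\succ0$. So the $f_i$ are independent and $m\le n$.

If $m=n$, choose $\lambda$ with $\sum_i\lambda_if_i=-\mathbf 1$. Some preference in the submodel then has $-\mathbf 1\succsim0$. Under Monotonicity, this makes all constants indifferent, and hence all acts, which is excluded. Since $\mathcal P^0_{EU}\subseteq\mathcal P_{LEU}$, we get $VC(\mathcal P_{LEU})=n-1$. Finally, the preferences represented by $q\cdot x$, for $q\in\{-1,1\}^n$, lie in $\mathcal P_I$ and shatter the $n$ problems that compare a unit vector with $0$.

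*Upper bound.* Suppose that $\mathcal P^r_{EU}$ shatters $m$ problems. Given a splitting, each label is determined by the sign of $p\cdot(u\circ x_i-u\circ y_i)$. This is a polynomial of degree at most two in the $D=n+2\rho$ variables $(p,\theta)$. Lemma 6 and (3) give
$$m\log2\le\rho\log(2en)+D\log(24eq)+2\sqrt{Dm},\tag{6}$$
with $q=1$. Hence $m=O(n+r\log n)$.

*Lower bound.* Let $\ell=\lfloor\log_2n\rfloor$ and let $p$ be uniform. Assign distinct integers $b_a$ to the labelings $a\in\{0,1\}^\ell$, and put $u_a(t)=t+\min\{t,b_a\}$. For an integer $b$, the quantity $u_a(b-1)+u_a(b+1)-2u_a(b)$ equals $-1$ if $b=b_a$, and $0$ otherwise.

To build problem $i\le\ell$, reserve two states for each of the $2^{\ell-1}$ labelings $a$ with $a_i=0$. In these two states $x_i$ pays $b_a-1$ and $b_a+1$, while $y_i$ pays $b_a$ in both. Both acts pay zero in any remaining states. Then
$$p\cdot(u_a\circ x_i-u_a\circ y_i)=\begin{cases}-1/n&\text{if }a_i=0,\\0&\text{if }a_i=1.\end{cases}$$
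So $u_a$ produces $a$. Lemma 7 yields
$$VC(\mathcal P^r_{EU})\ge r\lfloor\log_2n\rfloor.\tag{7}$$
Together with the bound $n-1$, this proves part 1.

#### 4.3.2 Proof of part 2

Capacities form a convex subset of $\mathbb R^{2^n-2}$. The map from $v$ to the functional (1) is affine. It is also injective, because the indicator of an event $A$ has value $v(A)$.

Consider $v_0(A)=(|A|/n)^2$. It is strictly monotone, and
$$v_0(A\cup B)+v_0(A\cap B)-v_0(A)-v_0(B)=2|A\setminus B|\,|B\setminus A|/n^2.$$
This is positive unless $A$ and $B$ are nested, in which case the convexity inequality is an identity for every set function. So a neighborhood of $v_0$ in $\mathbb R^{2^n-2}$ consists of convex capacities. The capacities and the convex capacities are therefore both convex sets of dimension $2^n-2$, and Lemma 5 gives the exact value for each.

For general $r$, the lower bound follows from this value and (7), since $\mathcal P^r_{EU}\subseteq\mathcal P^r_{CEU}$. For the upper bound, an ordering of the states that sorts $x$ also sorts $u\circ x$ for every increasing $u$. Given a splitting, (1) therefore expresses $V(u\circ x)$ as a fixed polynomial of degree at most two in $(v,\theta)$. So (6) holds with $D=2^n+2\rho$ and $q=1$, and $m=O(2^n+r\log n)$.

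#### 4.3.3 Proof of part 3

As Basu and Echenique observe, with two states the max-min functional whose probabilities for $\omega_1$ range from $\underline p$ to $\bar p$ equals (1) with $v(\{\omega_1\})=\underline p$ and $v(\{\omega_2\})=1-\bar p$. These are exactly the convex capacities, so part 2 gives the value $2$. The general order follows from $\mathcal P^r_{EU}\subseteq\mathcal P^{k,r}_{MEU}\subseteq\mathcal P^r_{CEU}$.

#### 4.3.4 Proofs of parts 4 and 5

*Lower bounds for $n\ge3$.* We use three states and give the others probability zero. Let $\kappa=(2k+1)^{-2}$. For $\tau\in[0,2k]$, define the prior
$$p^\tau=(2\kappa\tau,\ \kappa\tau^2,\ 1-2\kappa\tau-\kappa\tau^2).$$
For a finite nonempty $G\subset[0,2k]$, let $V_G(x)=\min_{\tau\in G}p^\tau\cdot x$. Completing the square gives, for $\sigma>0$,
$$V_G(-t/\sigma,\ 1/\sigma^2,\ 0)=-\kappa t^2+\kappa\min_{\tau\in G}(\tau/\sigma-t)^2.\tag{8}$$

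First let $u$ be the identity. By (8), the problem $(-\kappa i^2\mathbf 1,\,(-i,1,0))$ has label $1$ exactly when $i\in G$. These problems, for $i=1,\dots,k$, are shattered by sets $G$ of size at most $k$; the all-zero labeling comes from $G=\{0\}$. So the dimension is at least $k$.

Next let $\ell=\lfloor\log_4k\rfloor$. Choose distinct numbers $t_a\in[1,2)$ for $a\in\{0,1\}^\ell$, and fix
$$G=\{t_a:a\in\{0,1\}^\ell\}\cup\{2^it_a:1\le i\le\ell,\ a_i=1\}.$$
Then $G\subset[0,2k]$ and $|G|\le(\ell+1)2^\ell\le k$. The numbers $2^it_a$ are distinct for distinct pairs $(i,a)$. So for $1\le i\le\ell$, we have $2^it_a\in G$ exactly when $a_i=1$.

Let $u_a(s)=\min\{s,t_as\}$, which is concave and lies in $\mathcal U_1$. Let $x_i=(-2^{-i},4^{-i},0)$ for $0\le i\le\ell$. By (8), $V_G(u_a\circ x_i)\ge-\kappa t_a^2$, with equality exactly when $2^it_a\in G$. Equality always holds for $i=0$. Hence $u_a$ gives the problem $(x_0,x_i)$ the label $a_i$. By Lemma 7, the dimension is at least $r\lfloor\log_4k\rfloor$.

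Including (7), we have shown that
$$VC(\mathcal P^{k,r}_{MEU})\ge\max\{k,\ r\lfloor\log_4k\rfloor,\ r\lfloor\log_2n\rfloor\}\ge c\,(k+r\log(nk))\tag{9}$$
for an absolute $c>0$. This is the lower bound in part 4.

*Lower bound for $n\ge5$.* Identify $\mathbb R^{n-1}$ with the subspace $\mathbf 1^\perp$ of $X$. Let $w_0,\dots,w_M$ be a largest set shattered by intersections of at most $k$ half-spaces, translated so that $w_0=0$. By (C), and since $M\geq1$, the number $M$ is at least a constant multiple of $nk\log k$.

For each labeling of $w_1,\dots,w_M$, choose $k$ half-spaces whose intersection contains $0$ and exactly those points labeled $1$. The point set is finite, so we may take the half-spaces to be closed and to contain $0$ in their interiors. They then have the form $\{w:1+q_j\cdot w\ge0\}$ with $q_j\in\mathbf 1^\perp$.

Only finitely many vectors $q_j$ occur over all labelings. So a single $\eta>0$ makes every $p_j=\mathbf 1/n+\eta q_j$ a probability vector. For $x_i=\eta\mathbf 1+w_i$, we have $p_j\cdot x_i=\eta(1+q_j\cdot w_i)$. Thus $\mathcal P^{k,0}_{MEU}$ shatters the $M$ problems $(x_i,0)$. With (9), this proves the lower bound in part 5.

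*Upper bound for every $n$.* We have $x\succsim y$ if and only if for every $j$ there is $l$ with $p_j\cdot(u\circ x)\ge p_l\cdot(u\circ y)$. Given a splitting, each label is therefore determined by the signs of $k^2$ polynomials of degree at most two in $D=nk+2\rho$ variables. Inequality (6), with $q=k^2$, gives
$$VC(\mathcal P^{k,r}_{MEU})=O(nk\log k+r\log(nk)).$$
This proves part 5. It also proves part 4 when $r\ge k$.

*Upper bound for $n\in\{3,4\}$ and $r<k$.* Adding a state of probability zero preserves shattering, so we may take $n=4$. Suppose that $m\geq1$ problems are shattered.

For each nonconstant act $x$ in these problems, fix a state $\omega^+$ with the highest payoff and a state $\omega^-$ with the lowest. The pair $(\omega^+,\omega^-)$ sorts the acts into at most twelve classes, independently of $u$. Within a class, normalize
$$\hat x=\frac{u\circ x-u(x(\omega^-))\mathbf 1}{u(x(\omega^+))-u(x(\omega^-))}.$$
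The denominator is positive, so $\hat x$ and $u\circ x$ have the same minimizing priors. The vector $\hat x$ equals $1$ at $\omega^+$ and $0$ at $\omega^-$. Its other two coordinates define a point $w(x)\in\mathbb R^2$, and each $p_j\cdot\hat x$ is an affine function of $w(x)$. We count labelings in four stages.

1. *The splitting.* By Lemma 6 and $\rho\le k$, the logarithm of the number of choices is $O(k+\sqrt{km})$.

2. *The family $\mathcal H$ realized by $w$ in each class.* This family is determined by the orientations of all triples of points and the coordinatewise comparisons of all pairs. Indeed, unless all points coincide, a separating line can be moved, with no point crossing it, until it contains two distinct points. The members of $\mathcal H$ are thus exactly the sets consisting of the points strictly on one side of such a line, together with an initial or final segment of the points on it.

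   Given the splitting, the coordinates of $w(x)$ are ratios of linear forms in $\theta$ with a common positive denominator. The orientations and comparisons are therefore the signs of at most $(2m)^3+2(2m)^2\le16m^3$ polynomials of degree at most three in $2\rho$ variables. By (A), the logarithm of the number of choices is $O(\rho\log(2m))$. Moreover,
   $$\rho\log(2m)\le\rho\log(2k)+k\log(1+m/k)\le\rho\log(2k)+\sqrt{km}.$$

3. *A partition of each class.* By Lemma 8, each class has a $4k$-triangular partition in which the acts of any block share a minimizing prior. By Lemma 9, given the families from stage 2, the logarithm of the number of choices is $O(k^{3/4}m^{1/4})$.

4. *The labels.* Put the constant acts in one additional block, so that there are at most $48k+1$ blocks. Introduce a vector of four variables $p_B$ for each block $B$. When $p_B$ is that block's minimizing prior, $V(u\circ x)=p_B\cdot(u\circ x)$ for all $x\in B$. Given the splitting and the partitions, the labels are therefore determined by the signs of $m$ fixed polynomials of degree at most two in at most $4(48k+1)+2\rho=O(k)$ variables. By (3), the logarithm of the number of labelings is $O(k+\sqrt{km})$.

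Every labeling produced by the model is counted. Adding the four estimates gives
$$m\log2=O\big(k+\rho\log k+\sqrt{km}+k^{3/4}m^{1/4}\big).$$
Hence $m=O(k+r\log k)$, which completes the proof of Theorem 2. ∎

### 4.4 Proof of Corollary 4

Any $k$ distinct points are shattered by using them as the prototypes.

Conversely, suppose that $m$ points are shattered. The prototype $c_j$ closest to $w$ minimizes the affine function $|c_j|^2-2c_j\cdot w$. By Lemma 8, each labeling is constant on the blocks of some $4k$-triangular partition of the points. A partition supports at most $2^{4k}$ such labelings. Lemma 9 now gives $2^m\le2^{4k}\exp(O(k^{3/4}m^{1/4}))$, so $m=O(k)$. ∎
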